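\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathbb O}
\newcommand{\Sz}{\mathbb S_0}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\top}
\newcommand{\op}{{\rm op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bLa}{\mb\Lambda}
\newcommand{\bSi}{\mb\Sigma}
\newcommand{\bGa}{\mb\Gamma}
\newcommand{\bA}{\mb A}
\newcommand{\bB}{\mb B}
\newcommand{\bI}{\mb I}
\newcommand{\bJ}{\mb J}
\newcommand{\bO}{\mb O}
\newcommand{\bP}{\mb P}
\newcommand{\bQ}{\mb Q}
\newcommand{\bU}{\mb U}
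\newcommand{\bW}{\mb W}
\newcommand{\bX}{\mb X}
\newcommand{\bY}{\mb Y}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Exact vintage factor analysis with semidefinite varimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The varimax rotation is defined as the global maximizer of a non-convex function on the orthogonal group. Existing statistical theory either assumes that this maximizer is available or replaces it by another estimator. We show that a semidefinite program computes it exactly. Under a factor model with $r$ factors, once the sample size exceeds a multiple of $r^2$ and the noise permits accurate estimation, the program has with high probability a unique solution, and this solution is the global maximizer of the sample criterion. No initialization is needed, and global optimality can be verified from the data by computing one eigenvalue.

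The factors need not be independent. We assume that each has mean zero given the others, together with a pairwise condition that is necessary and sufficient for varimax to identify the loadings. Under isotropic noise, a bias-corrected version attains the minimax rate at every signal-to-noise ratio, with no logarithmic factor, and the relaxation is exact whenever this rate is below a constant. Some condition on the data is needed, since we also prove that varimax is NP-hard in the worst case.
\end{abstract}

\section{Introduction}

Vintage factor analysis reduces the data to a few principal components and then rotates them so that they can be interpreted, most often by the varimax criterion of Kaiser \cite{kaiser}. We study this procedure under the factor model
\begin{equation}\label{model}
X=\bLa Z+E.
\end{equation}
Only $X\in\R^p$ is observed. The factor $Z\in\R^r$, with $2\le r\le p$, is independent of the noise $E$, and the goal is to estimate the loading matrix $\bLa\in\R^{p\times r}$.

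Let $\bX\in\R^{p\times n}$ hold $n$ independent copies of $X$, and let $\bU=(U_1,\ldots,U_n)$ hold its first $r$ principal components, scaled so that $\bU\bU^\T=n\bI_r$. The varimax rotation is a solution $\bQ=(q_1,\ldots,q_r)$ of
\begin{equation}\label{varimax}
\max_{\bQ\in\OO_r}\ \sum_{k=1}^r\frac1n\sum_{t=1}^n(q_k^\T U_t)^4 ,
\end{equation}
where $\OO_r$ is the orthogonal group. Rohe and Zeng \cite{rohe} proved that the global solution recovers independent leptokurtic factors. Bing, He, Jin and Zhang \cite{bing} pointed out that no algorithm was known to find this solution. They therefore replaced \eqref{varimax} by $r$ problems on the sphere, and obtained near-optimal rates for the resulting deflation varimax from suitable initial points.

We return to the original problem. Its objective is linear in the tensor
\[
M(\bQ)=\sum_{k=1}^r q_k\otimes q_k\otimes q_k\otimes q_k .
\]
This tensor is symmetric, it is positive semidefinite as an $r^2\times r^2$ matrix, and its partial trace is $\bI_r$. Keeping only these three properties gives a semidefinite program (SDP). Our main result, Theorem \ref{thm:main}, is that nothing is lost. With high probability the only solution of the SDP is $M(\wh\bQ)$, where $\wh\bQ$ is the global solution of \eqref{varimax} for the observed sample.

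\subsection{Related literature}

\emph{Varimax and kurtosis maximization.} For i.i.d.\ factors observed without noise, Han and Zhang \cite{han} showed that the global varimax solution becomes consistent at $n\approx r^2$, up to logarithms. In the same noiseless setting of independent component analysis (ICA), Auddy and Yuan \cite{auddy} gave a different, polynomial-time estimator that is optimal from about $r^2$ samples. For independent factors with a common kurtosis, the population criterion is the entrywise $\ell_4$ norm on $\OO_r$. Zhai et al.\ \cite{zhai} conjectured that it has no spurious local maxima, which was proved by Boumal \cite{boumal} and by Jin \cite{jin}. These two results do not cover the sample criterion or dependent factors. Fukasaku et al.\ \cite{fukasaku} find the global solution by algebraically computing all stationary points. We know of no earlier polynomial-time guarantee for solving \eqref{varimax} from order $r^2$ samples.

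\medskip\noindent
\emph{Dependent factors.} Sources with dependent variances were studied by Kawanabe and M\"uller \cite{kawanabe}. Mesters and Zwiernik \cite{mesters} and Ribot, Seigal and Zwiernik \cite{ribot} proved identifiability under forms of mean independence and genericity conditions. Their estimators are defined by non-convex problems and are analyzed in fixed dimension.

\medskip\noindent
\emph{Semidefinite relaxations.} Our program is a moment relaxation in the sense of Lasserre \cite{lasserre}. Related relaxations decompose noiseless tensors exactly \cite{tang} and noisy tensors approximately \cite{barak,ma}, and are used numerically to fit orthogonal frames in $\R^3$ \cite{palmer}. Our question is whether a relaxation returns the exact optimizer of a \emph{noisy} criterion. We follow the strategy of Bandeira, Boumal and Singer \cite{bbs} for synchronization, which is to build a dual certificate at the unknown optimizer; see also \cite{cifuentes,gilman,won}. Those works concern quadratic objectives. For the quartic objective \eqref{varimax}, the task is to find a certificate, and a norm in which it is stable, that lose no power of $r$.

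\subsection{Our contributions}

Our first contribution is the exactness of the relaxation. Theorem \ref{thm:cert} gives an explicit certificate of global optimality that is valid for any data. Theorem \ref{thm:stable} shows that the certificate survives perturbations of a size that does not depend on $r$. Theorem \ref{thm:main} applies this to the principal components under \eqref{model}, where $p$ may exceed $n$. Without noise it requires only $n\gtrsim r^2$.

Our second contribution is to remove independence. We allow the variances and the supports of the factors to be dependent. Within this class, Corollary \ref{cor:iff} shows that the population SDP identifies the rotation if and only if varimax does. Deflation varimax can fail in this class (Remark \ref{rem:deflation}).

Our third contribution is the minimax rate at every noise level. If the noise is isotropic with relative variance $\epsilon^2$, the rate in Frobenius norm, as long as it is below a constant, is
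\begin{equation}\label{rate}
\rho_n=\nu^2\sqrt{\frac{r^2}{n}}+\sqrt{\frac{\epsilon^2\nu\, pr}{n}},\qquad \nu=1+\epsilon^2 .
\end{equation}
For $\epsilon\le1$ this is the rate of \cite{bing} without its logarithm. The SDP is exact and attains \eqref{rate} when $\rho_n$ is small. When $\rho_n$ is not small, no estimator has small error (Theorem \ref{thm:lower}). Finally, Theorem \ref{thm:hard} shows that \eqref{varimax} is NP-hard for arbitrary data.

Section \ref{sec:method} describes the procedure, Section \ref{sec:ass} the assumptions and Section \ref{sec:theory} the results. The proofs are in the appendix.

\subsection{Notations}

We write $|x|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The pseudo-inverse of $\bA$ is $\bA^+$. The matrix $\off(\bA)$ is $\bA$ with its diagonal set to zero, and $\Sz$ is the space of symmetric matrices with zero diagonal. We put $\dist(\bA,\bA')=\min_{\bP}\|\bA-\bA'\bP\|_F$, where $\bP$ ranges over signed permutation matrices.

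A quartic form $f(x)=\sum f_{jklm}x_jx_kx_lx_m$ is identified with its symmetric coefficient tensor and with the multilinear form $f(\cdot,\cdot,\cdot,\cdot)$. Tensors carry the entrywise inner product. For symmetric matrices $\bA,\bA'$, a matrix $\bJ$ and $\bQ\in\OO_r$, let
\[
f[\bA,\bA']=\sum_{j,k,l,m} f_{jklm}A_{jk}A'_{lm},\qquad f^{\bJ}(x)=f(\bJ x),\qquad V_f(\bQ)=\sum_{k=1}^r f(q_k)=\langle f,M(\bQ)\rangle .
\]
We call $f$ \emph{even} if it contains only monomials $x_j^2x_k^2$, where $j=k$ is allowed. Unless stated otherwise, the positive constants $c,C$ depend only on $\gamma,\kappa,c_\Lambda$ from Section \ref{sec:ass}, and may change between occurrences.

\section{Methodology}\label{sec:method}

Let $d_1\ge\cdots\ge d_p$ be the eigenvalues of $n^{-1}\bX\bX^\T$. Let $\mb D=\diag(d_1,\ldots,d_r)$, and let $\mb V\in\R^{p\times r}$ hold the corresponding eigenvectors. Define
\begin{equation}\label{pcs}
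\wt\bLa=\mb V(\mb D-\wh\theta\,\bI_r)^{1/2},\qquad \bU=\wt\bLa^+\bX .
\end{equation}
The choice $\wh\theta=0$ gives the usual principal components. The choice $\wh\theta=(p-r)^{-1}\sum_{j>r}d_j$ gives the components corrected for isotropic noise, as in \cite{bing}. The sample fourth cumulant of $\bU$ is the quartic form
\begin{equation}\label{cumulant}
K_{\bU}(x)=\frac1n\sum_{t=1}^n(x^\T U_t)^4-3\Bigl(\frac1n\sum_{t=1}^n(x^\T U_t)^2\Bigr)^2 .
\end{equation}
We seek a global maximizer $\wh\bQ$ of $V_{K_{\bU}}$ over $\OO_r$, and estimate the loading matrix by
\begin{equation}\label{estimator}
\wh\bLa=\wt\bLa\wh\bQ\,/\,\|\wt\bLa\|_\op .
\end{equation}
When $\wh\theta=0$, the second term of \eqref{cumulant} is constant on the sphere, so $\wh\bQ$ is exactly the varimax rotation \eqref{varimax}. For the corrected components that term removes the bias due to Gaussian noise.

\subsection{Semidefinite varimax rotation}

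Let $\cC_r$ be the set of symmetric tensors $M$ of order four on $\R^r$ such that
\[
M[\bA,\bA]\ge0\ \text{ for all symmetric }\bA,\qquad \sum_{l=1}^r M_{jkll}=1\{j=k\}\ \text{ for all }j,k .
\]
It contains $M(\bQ)$ for every $\bQ\in\OO_r$. The semidefinite varimax problem for a form $f$ is
\begin{equation}\label{sdp}
\max_{M\in\cC_r}\ \langle f,M\rangle .
\end{equation}
If the solution is $M(\wh\bQ)$, the rotation can be read off by the usual random contraction. For a matrix $\bW$ with i.i.d.\ standard normal entries, contracting two indices of $M(\wh\bQ)$ with $\bW$ gives $\sum_k(\wh q_k^\T\bW\wh q_k)\,\wh q_k\wh q_k^\T$. The eigenvalues of this matrix are i.i.d.\ standard normal, hence distinct, and its eigenvectors are the $\pm\wh q_k$.

\medskip
\begin{algorithm}[H]
\caption{Principal components with semidefinite varimax}\label{alg}
Compute $\wt\bLa$ and $\bU$ by \eqref{pcs}\;
Solve \eqref{sdp} with $f=K_{\bU}$, and call the solution $\wh M$\;
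Draw $\bW$ and let $\wh\bQ$ hold the eigenvectors of $\bigl(\sum_{l,m}\wh M_{jklm}W_{lm}\bigr)_{j,k}$\;
Return $\wh\bLa$ as in \eqref{estimator}.
\end{algorithm}

\subsection{A certificate of global optimality}

A rotation $\bQ$ is a stationary point of $V_f$ exactly when $g=f^{\bQ}$ satisfies $g_{jjjk}=g_{jkkk}$ for all $j\ne k$. For any quartic form $g$, let $\bGa_g$ be the symmetric matrix with diagonal entries $g_{jjjj}$ and off-diagonal entries $g_{jjjk}+g_{jkkk}$. For $\bB=(b_1,\ldots,b_r)\in\Sz$, define
\begin{equation}\label{H}
H_g(\bB)=\tr(\bB\bGa_g\bB)-g[\bB,\bB]-2\sum_j g(e_j,e_j,b_j,b_j)+\sum_{j,k}g_{jjkk}B_{jk}^2 ,
\end{equation}
and put
\[
\lambda(f,\bQ)=\min\bigl\{H_{f^{\bQ}}(\bB):\ \bB\in\Sz,\ \|\bB\|_F=1\bigr\}.
\]
This is the smallest eigenvalue of an explicit matrix of order $r(r-1)/2$. We will show that a stationary point with $\lambda(f,\bQ)>0$ is the global maximizer. One can therefore run any standard varimax routine, test the stationary point it finds, and solve \eqref{sdp} only if the test fails.

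\section{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass:Z}
For every $j$, $\EE[Z_j\mid Z_k,\ k\neq j]=0$ and $\EE Z_j^2=\sigma^2>0$. Moreover, $Z/\sigma$ is $\gamma$-sub-Gaussian, meaning that $\EE\exp(u^\T Z/\sigma)\le\exp(\gamma^2|u|^2/2)$ for all $u$.
\end{assumption}

\begin{assumption}\label{ass:w}
For some $\kappa>0$ and all $j\ne k$,
\[
w_{jk}:=\sigma^{-4}\,\EE\bigl[Z_j^4-6Z_j^2Z_k^2+Z_k^4\bigr]\ge\kappa .
\]
\end{assumption}

The first condition in Assumption \ref{ass:Z} is called mean independence. The polynomial in Assumption \ref{ass:w} is the one that appears in Kaiser's formula for rotating a pair of axes. For independent factors, $w_{jk}$ is the sum of two excess kurtoses, so the independent leptokurtic factors of \cite{bing} are a special case.

For a dependent example, let $Z_j=s_j\xi_j$. Here the $\xi_j$ are independent, standardized and sub-Gaussian, and they are independent of bounded scales $s_j\ge 0$ with $\EE s_j^2=1$. Assumption \ref{ass:Z} holds for every joint law of the scales. So does Assumption \ref{ass:w} if $\EE\xi_j^4\ge3+\kappa/2$, because then $w_{jk}\ge\kappa+3\EE(s_j^2-s_k^2)^2$. If the $\xi_j$ are Gaussian, as in Bernoulli--Gaussian models with dependent supports, then $w_{jk}=3\EE(s_j^2-s_k^2)^2$. This vanishes only if $s_j=s_k$ almost surely, and in that case $\bLa$ is not identifiable at all.

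The conditions on the loadings and the noise are those of \cite{bing}.

\begin{assumption}\label{ass:E}
The singular values of $\bLa$ satisfy $\sigma_1(\bLa)=1$ and $\sigma_r(\bLa)\ge c_\Lambda>0$. The noise is $E\sim\mathcal N_p(0,\sigma^2\epsilon^2\bSi_E)$ with $\epsilon\ge0$ and $\|\bSi_E\|_\op=1$.
\end{assumption}

The procedure is invariant to the scale of $\bX$, so we take $\sigma=1$ from now on.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Deterministic guarantees for the relaxation}

\begin{theorem}\label{thm:cert}
Let $f$ be any quartic form on $\R^r$, and let $\bQ$ be a stationary point of $V_f$ with $\lambda=\lambda(f,\bQ)>0$. Then
\begin{equation}\label{growth}
V_f(\bQ)-\langle f,M\rangle\ \ge\ \frac\lambda2\,\|M-M(\bQ)\|_F^2\qquad\text{for all }M\in\cC_r .
\end{equation}
In particular, $M(\bQ)$ is the unique solution of \eqref{sdp}, and $\bQ$ is the unique global maximizer of $V_f$ up to a signed permutation of its columns.
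\end{theorem}
\begin{proof}See Appendix \ref{app:cert}.\end{proof}

For an even form $f$, the identity matrix is stationary and \eqref{H} reduces to
\begin{equation}\label{Heven}
H_f(\bB)=\sum_{j<k}w_{jk}(f)B_{jk}^2,\qquad w_{jk}(f)=f_{jjjj}-6f_{jjkk}+f_{kkkk}.
\end{equation}
Under Assumption \ref{ass:Z} we have $\Cov(Z)=\bI_r$, and the fourth cumulant $K_Z(x)=\EE(x^\T Z)^4-3|x|^4$ is even. Indeed, a monomial of degree four with an odd exponent has an exponent equal to one, and so has mean zero. Also $w_{jk}(K_Z)=w_{jk}$.

\begin{corollary}\label{cor:iff}
Under Assumption \ref{ass:Z} the following are equivalent:
\begin{enumerate}
\item[(i)] the maximizers of $V_{K_Z}$ are exactly the signed permutations;
\item[(ii)] $w_{jk}>0$ for all $j\ne k$;
\item[(iii)] $M(\bI_r)$ is the unique solution of \eqref{sdp} with $f=K_Z$.
\end{enumerate}
\end{corollary}
\begin{proof}
A rotation by $\pi/4$ in the plane $(j,k)$ changes $V_{K_Z}(\bI_r)$ by $-w_{jk}/2$, so (i) implies (ii). Theorem \ref{thm:cert} and \eqref{Heven} show that (ii) implies (iii). Finally, (iii) implies (i) because $M(\bQ)$ determines $\bQ$ up to a signed permutation.
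\end{proof}

\begin{remark}[Deflation varimax under dependence]\label{rem:deflation}
Let $Z=s(\xi_1,\xi_2)^\T$ with independent $s,\xi_1,\xi_2$. Let $s$ equal $2$ with probability $1/4$ and $0$ otherwise, let $\xi_1$ equal each of $\pm3$ with probability $1/18$ and $0$ otherwise, and let $\xi_2$ be a random sign. Both factors are leptokurtic and $w_{12}=16$. On the unit circle, $\EE(x^\T Z)^4=4+16x_1^2+16x_1^4$. The second axis is therefore the global \emph{minimizer} of the function that deflation varimax ascends in every round, and the only local maximizers are $\pm e_1$.
\end{remark}

To pass from the population to the sample we need a suitable norm. The operator norm of the $r^2\times r^2$ unfolding is too strong. When the variances are dependent, $\sum_ja_jZ_j^2$ can fluctuate on the scale of $\sum_j|a_j|$ rather than $|a|$. We therefore measure diagonals in $\ell_1$. For a symmetric matrix $\bA$ and a quartic form $f$, let
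\[
|\bA|_\sharp=\sum_j|A_{jj}|+\|\off(\bA)\|_F,\qquad
\|f\|_\sharp=\sup_{|\bA|_\sharp,|\bA'|_\sharp\le1}\bigl|f[\bA,\bA']\bigr|,\qquad
\tn f=\|f\|_\sharp+\|\mb T_f\|_F ,
\]
where $\mb T_f$ is the matrix with entries $f_{jjjk}$.

\begin{theorem}\label{thm:stable}
Let $f$ be an even form on $\R^r$ whose entries are at most $L$ in absolute value, with $w_{jk}(f)\ge\kappa>0$ for all $j\ne k$. There is $c>0$, depending only on $\kappa$ and $L$, with the following property. If $\wh f$ is any quartic form with $\eta=\tn{\wh f-f}\le c$, then every global maximizer $\wh\bQ$ of $V_{\wh f}$ satisfies
\[
\dist(\wh\bQ,\bI_r)\le32\eta/\kappa\qquad\text{and}\qquad\lambda(\wh f,\wh\bQ)\ge\kappa/4 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:stable}.\end{proof}

\begin{remark}[Rotating a loading matrix]
Varimax is also applied to the rows $a_1,\ldots,a_p$ of a loading matrix, with $f(x)$ the empirical variance of the numbers $(a_i^\T x)^2$. Suppose each row has one nonzero entry and no column vanishes. Then $f$ is even, with $f_{jjjj}\ge0$ and $f_{jjkk}<0$ for $j\ne k$, so $w_{jk}(f)>0$. By Theorems \ref{thm:cert} and \ref{thm:stable}, the relaxation is exact in a neighborhood of every such perfect simple structure and of its rotations.
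\end{remark}

\subsection{Exactness and estimation under the factor model}

We can now state the main result. Recall $\rho_n$ from \eqref{rate}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:Z}--\ref{ass:E} hold and let $\delta\in(0,1)$. Consider either of two cases:
\begin{enumerate}
\item[(a)] $\bSi_E$ is arbitrary, $\wh\theta=0$, and $\eta_n=\rho_n/\sqrt\delta+\epsilon^2\sqrt r$;
\item[(b)] $\bSi_E=\bI_p$ with $p>r$, $\wh\theta=(p-r)^{-1}\sum_{j>r}d_j$, and $\eta_n=\rho_n/\sqrt\delta$.
\end{enumerate}
There are constants $c,C$, depending only on $\gamma,\kappa,c_\Lambda$, such that if $\eta_n\le c$, then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The global maximizer $\wh\bQ$ of $V_{K_{\bU}}$ is unique up to a signed permutation, and $M(\wh\bQ)$ is the unique solution of \eqref{sdp} with $f=K_{\bU}$.
\item[(ii)] $\lambda(K_{\bU},\wh\bQ)\ge\kappa/4$. Hence a stationary point $\bQ$ is a global maximizer if and only if $\lambda(K_{\bU},\bQ)>0$.
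\item[(iii)] $\dist(\wh\bLa,\bLa)\le C\eta_n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{app:conc} and \ref{app:main}.\end{proof}

Case (a) is the classical procedure, with no modification. For fixed $\delta$ its conditions are $n\gtrsim r^2$, $n\gtrsim\epsilon^2pr$ and $\epsilon^2\lesssim r^{-1/2}$. Deflation varimax with its best analyzed initialization needs independent factors, $n\gtrsim r^3\log n$, $n\gtrsim\epsilon^2pr^2\log n$ and $\epsilon^2\lesssim r^{-1}$ \cite[Theorem 8]{bing}. Its authors remark that sample splitting could improve these powers of $r$. Case (b) puts no upper bound on $\epsilon$ other than $\eta_n\le c$. Choosing $\delta$ as a multiple of $\rho_n^2$ shows that in this case the relaxation fails to be exact with probability at most $C\rho_n^2$.

\begin{remark}[Computation]
Forming $K_{\bU}$ takes $O(nr^4)$ operations. Program \eqref{sdp} has one semidefinite constraint of order $r(r+1)/2$, and the average of $M(\bQ)$ over $\OO_r$ is strictly feasible. It can thus be solved to objective accuracy $t$ in time polynomial in $r$ and $\log(1/t)$. On the event of Theorem \ref{thm:main}, \eqref{growth} places the output within $\sqrt{8t/\kappa}$ of $M(\wh\bQ)$. The eigenvalue gaps of the contraction of $M(\wh\bQ)$ exceed $\delta/r^2$ with probability at least $1-\delta$. So Algorithm \ref{alg} finds $\wh\bQ$ to any prescribed precision in polynomial time. The SDP is expensive for large $r$, and it is then natural to try a local method and the certificate first.
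\end{remark}

\subsection{Statistical and computational lower bounds}

In case (b), neither the rate nor the condition $\rho_n\le c$ can be improved for the purpose of estimating $\bLa$.

\begin{theorem}\label{thm:lower}
There is a fixed law on $\R$ such that i.i.d.\ factors with this law satisfy Assumptions \ref{ass:Z} and \ref{ass:w} with $\kappa=1/2$, and the following holds with an absolute constant $c>0$. For $\bSi_E=\bI_p$ and all $n\ge1$, $p\ge r\ge2$ and $\epsilon\ge0$,
\[
\inf_{\wh\bLa}\ \sup_{\bLa^\T\bLa=\bI_r}\ \PP\bigl\{\dist(\wh\bLa,\bLa)\ge c\min(\rho_n,1)\bigr\}\ge\frac18 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

For $\epsilon\le1$ this recovers the lower bounds of \cite{auddy,bing}. For $\epsilon\ge1$ we have $\rho_n\asymp\epsilon^4r/\sqrt n+\epsilon^2\sqrt{pr/n}$. The first term is the cost of the rotation and the second is the cost of the column space. At low signal-to-noise ratio, the rotation is therefore the harder part once $\epsilon^4r\gg p$. As in multi-reference alignment \cite{bnr}, each power of $\epsilon$ is the order of the first informative moment.

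Our last result shows that the tractability of varimax depends on the data, and that evenness without the pairwise condition is not enough.

\begin{theorem}\label{thm:hard}
Given $\bU\in\{0,\pm1\}^{r\times n}$ and an integer $b$, it is NP-hard to decide whether
\[
\max_{\bQ\in\OO_r}\sum_{k,t}(q_k^\T U_t)^4\ge b .
\]
This remains true when $\bU\bU^\T$ is a multiple of $\bI_r$ and the form $\sum_t(x^\T U_t)^4$ is even.
\end{theorem}
\begin{proof}See Appendix \ref{app:hard}.\end{proof}

\appendix

\section{Proofs of the deterministic results}

\subsection{Proof of Theorem \ref{thm:cert}: the certificate}\label{app:cert}

\begin{lemma}\label{lem:identity}
If $g_{jjjk}=g_{jkkk}$ for all $j\neq k$, then for all $x\in\R^r$,
\[
H_g\bigl(\off(xx^\T)\bigr)=|x|^2\,x^\T\bGa_gx-g(x).
\]
\end{lemma}
\begin{proof}
The matrix $\bB=\off(xx^\T)$ has columns $b_j=x_j(x-x_je_j)$. Put
\[
a=\sum_jg_{jjjj}x_j^4,\quad s=\sum_jx_j^2\,g(e_j,e_j,x,x),\quad d=\sum_{j,k}g_{jjkk}x_j^2x_k^2,\quad t=\sum_{j\ne k}g_{jjjk}x_j^3x_k .
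\]
The off-diagonal entries of $\bGa_g$ are $2g_{jjjk}$. Expanding the four terms of \eqref{H} gives
\begin{align*}
\tr(\bB\bGa_g\bB)&=|x|^2x^\T\bGa_gx-a-4t, & g[\bB,\bB]&=g(x)-2s+d,\\
\sum_jg(e_j,e_j,b_j,b_j)&=s-a-2t, & \sum_{j,k}g_{jjkk}B_{jk}^2&=d-a .
\end{align*}
With the coefficients $1,-1,-2,1$, each of $a,s,d,t$ cancels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
The set $\cC_r$ is invariant under orthogonal changes of basis, so we may take $\bQ=\bI_r$. Fix $M\in\cC_r$. For symmetric $\bA$, the constraints say that
\begin{equation}\label{pseudo}
\bigl\langle(x^\T\bA x)^2,M\bigr\rangle=M[\bA,\bA]\ge0,\qquad\bigl\langle|x|^2\,x^\T\bA x,M\bigr\rangle=\tr\bA .
\end{equation}
The quadratic form $H_f(\bB)-\lambda\|\bB\|_F^2$ is positive semidefinite on $\Sz$, so it is a sum of squares of linear forms in $\bB$. Substitute $\bB=\off(xx^\T)$. By Lemma \ref{lem:identity},
\[
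|x|^2x^\T\bGa_fx-f(x)-\lambda\Bigl(|x|^4-\sum_jx_j^4\Bigr)
\]
is a sum of squares of quadratic forms in $x$. Pairing it with $M$ and using $\tr\bGa_f=V_f(\bI_r)$ gives
\begin{equation}\label{gap}
V_f(\bI_r)-\langle f,M\rangle\ge\lambda\bigl(r-\langle M(\bI_r),M\rangle\bigr).
\end{equation}

Next, $|x|^2|\bA x|^2-(x^\T\bA x)^2$ is a sum of squares by Lagrange's identity, so \eqref{pseudo} gives $M[\bA,\bA]\le\|\bA\|_F^2$. (This is the reduction criterion of quantum information theory \cite{horodecki}.) As an operator on symmetric matrices, $M$ thus has eigenvalues in $[0,1]$, and its trace is $\sum_{j,k}M_{jkjk}=r$. Hence $\|M\|_F^2\le r=\|M(\bI_r)\|_F^2$, and
\[
\|M-M(\bI_r)\|_F^2\le2\bigl(r-\langle M(\bI_r),M\rangle\bigr).
\]
With \eqref{gap} this proves \eqref{growth}. Finally, $\langle M(\bI_r),M(\bQ')\rangle=\sum_{j,k}(Q'_{jk})^4$ equals $r$ only if $\bQ'\in\OO_r$ is a signed permutation.
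\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}: stability of the certificate}\label{app:stable}

We begin with some properties of the norms. The unit ball of $|\cdot|_\sharp$ is the convex hull of the matrices $\pm e_je_j^\T$ and the Frobenius unit ball of $\Sz$. With $\bB,\bB'$ ranging over the latter,
\begin{equation}\label{blocks}
\|g\|_\sharp=\max\Bigl\{\max_{j,k}|g_{jjkk}|,\ \ \max_j\sup_{\bB}\bigl|g[e_je_j^\T,\bB]\bigr|,\ \ \sup_{\bB,\bB'}\bigl|g[\bB,\bB']\bigr|\Bigr\}.
\end{equation}
We also have $\|\bA\|_F\le|\bA|_\sharp\le2\|\bA\|_*$. Applied to symmetrized rank-one matrices, this gives
\begin{equation}\label{inj}
|g(x_1,x_2,x_3,x_4)|\le4\|g\|_\sharp\prod_i|x_i|,\qquad|g(e_j,e_j,x,x)|\le2\|g\|_\sharp|x|^2 .
\end{equation}
Since $\|\bGa_g\|_\op\le2\|\mb T_g\|_F$, bounding \eqref{H} term by term yields
\begin{equation}\label{Hbound}
|H_g(\bB)|\le\bigl(2\|\mb T_g\|_F+6\|g\|_\sharp\bigr)\|\bB\|_F^2\le6\,\tn g\,\|\bB\|_F^2 .
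\end{equation}
The norm $\tn\cdot$ depends on the basis. The next lemma shows that it tolerates changes of basis that are small in Frobenius norm.

\begin{lemma}\label{lem:basis}
Let $f$ be an even form on $\R^m$, $m\ge r$, with entries at most $L$ in absolute value, and let $\tn{\wh f-f}\le1$. Let $\bJ_0=(\bI_r,\mb 0)^\T\in\R^{m\times r}$, and let $\|\bJ-\bJ_0\|_F=\beta\le1$. Then
\[
\tn{\wh f^{\,\bJ}-f^{\bJ_0}}\le\tn{\wh f-f}+104(3L+1)\beta .
\]
\end{lemma}
\begin{proof}
Since $f$ is even, $\mb T_f$ is diagonal, and \eqref{blocks} gives $\|f\|_\sharp\le2L$. Thus $\|\wh f\|_\sharp+\|\mb T_{\wh f}\|_\op\le3L+1$. Restriction to the first $r$ coordinates does not increase $\tn\cdot$, so it suffices to bound $g=\wh f^{\,\bJ}-\wh f^{\,\bJ_0}$.

We have $\wh f^{\,\bJ}[\bA,\bA']=\wh f[\bJ\bA\bJ^\T,\bJ\bA'\bJ^\T]$ and $|\bJ_0\bA\bJ_0^\T|_\sharp=|\bA|_\sharp$. The nuclear norm of a product is at most the product of the Frobenius norms, and $\|\bJ\|_\op\le2$. Therefore
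\[
|\bJ\bA\bJ^\T-\bJ_0\bA\bJ_0^\T|_\sharp\le2\|(\bJ-\bJ_0)\bA\bJ^\T\|_*+2\|\bJ_0\bA(\bJ-\bJ_0)^\T\|_*\le6\beta|\bA|_\sharp .
\]
It follows that $\|g\|_\sharp\le\{(1+6\beta)^2-1\}\|\wh f\|_\sharp\le48\beta\|\wh f\|_\sharp$.

With $u_j=\bJ e_j$, the $j$th row of $\mb T_g$ is
\[
\bJ^\T\bigl\{\wh f(u_j,u_j,u_j,\cdot)-\wh f(e_j,e_j,e_j,\cdot)\bigr\}+(\bJ-\bJ_0)^\T\wh f(e_j,e_j,e_j,\cdot).
\]
By \eqref{inj} and $|u_j|\le2$, the vector in braces has norm at most $28\|\wh f\|_\sharp|u_j-e_j|$. Summing squares over $j$ gives $\|\mb T_g\|_F\le56\beta\|\wh f\|_\sharp+\beta\|\mb T_{\wh f}\|_\op$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
By Lemma \ref{lem:identity} and \eqref{Heven}, $f(x)=x^\T\bGa_fx-\sum_{j<k}w_{jk}(f)x_j^2x_k^2$ on the unit sphere. Hence for $\bQ\in\OO_r$,
\[
V_f(\bI_r)-V_f(\bQ)=\sum_l\sum_{j<k}w_{jk}(f)Q_{jl}^2Q_{kl}^2\ge\frac\kappa2\Bigl(r-\sum_{j,l}Q_{jl}^4\Bigr).
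\]
The matrix $(Q_{jl}^2)$ is doubly stochastic, so by Birkhoff's theorem it is an average of permutation matrices. For some permutation $\pi$ we then have
\[
\sum_{j,l}Q_{jl}^4\le\sum_lQ_{\pi(l)l}^2\le\sum_l|Q_{\pi(l)l}|\le r-\tfrac12\dist(\bQ,\bI_r)^2 ;
\]
inequalities of this kind also appear in \cite{han,zhai}. So $V_f(\bI_r)-V_f(\bQ)\ge(\kappa/4)\dist(\bQ,\bI_r)^2$.

Neither $V_{\wh f}(\wh\bQ)$ nor $\lambda(\wh f,\wh\bQ)$ changes under signed permutations of the columns of $\wh\bQ$. We may thus assume that $\beta=\|\wh\bQ-\bI_r\|_F$ equals $\dist(\wh\bQ,\bI_r)$. Let $g=\wh f-f$. Apply Taylor's formula and \eqref{inj} on the segments from $e_k$ to $\wh q_k$, which lie in the unit ball. This gives
\[
V_g(\wh\bQ)-V_g(\bI_r)\le4\|\mb T_g\|_F\,\beta+24\|g\|_\sharp\,\beta^2 .
\]
Since $\wh\bQ$ maximizes $V_f+V_g$, we get $\kappa\beta^2/4\le4\eta\beta+24\eta\beta^2$. If $\eta\le\kappa/192$, this gives $\beta\le32\eta/\kappa\le1$.

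Lemma \ref{lem:basis} with $m=r$ and $\bJ=\wh\bQ$ now shows that $\tn{\wh f^{\,\wh\bQ}-f}\le\kappa/24$ when $c$ is small. The map $g\mapsto H_g$ is linear, and $H_f(\bB)\ge(\kappa/2)\|\bB\|_F^2$ by \eqref{Heven}. By \eqref{Hbound}, $\lambda(\wh f,\wh\bQ)\ge\kappa/2-\kappa/4$.
\end{proof}

\section{Concentration of the sample cumulant}\label{app:conc}

We write $\PP_n$ for the average over the sample. We use the following result, which is the case of eight moments in \cite[Corollary 2]{tikh}.

\begin{fact}\label{fact:tikh}
Let $x_1,\ldots,x_n$ be i.i.d.\ centered vectors in $\R^d$ with identity covariance, where $n\ge2d$. Suppose $\EE\langle x_1,u\rangle^8\le b$ for all unit vectors $u$. Then with probability at least $1-1/d$,
\[
\|\PP_n\,xx^\T-\bI_d\|_\op\le C(b)\Bigl(\frac1n\max_t|x_t|^2+\sqrt{d/n}\Bigr).
\]
\end{fact}

\begin{lemma}\label{lem:conc}
Let $Y=Z'+N\in\R^m$. Suppose $Z'$ is $\gamma$-sub-Gaussian with $\EE[Z'_j\mid Z'_k,\ k\ne j]=0$ for all $j$, and $N$ is an independent centered Gaussian vector with $\|\Cov(N)\|_\op\le\gamma^2$. Let $\bSi=\Cov(Y)$ and $K(y)=\EE(y^\T Y)^4-3(y^\T\bSi y)^2$. Let $\bY$ hold $n$ independent copies of $Y$, and let $\wh\bSi=\bY\bY^\T/n$. There are $c,C$, depending only on $\gamma$, such that if $\delta\in(0,1)$ and $\tau=m/\sqrt{n\delta}\le c$, then with probability at least $1-\delta/2$,
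\[
\|\wh\bSi-\bSi\|_F\le C\tau\qquad\text{and}\qquad\tn{K_{\bY}-K}\le C\tau .
\]
\end{lemma}

\begin{proof}
We use nine events, each of probability at least $1-\delta/20$. Put $\zeta(\bA)=Y^\T\bA Y-\tr(\bA\bSi)$ and $\zeta_j=\zeta(e_je_j^\T)$. Let $\xi=\off(YY^\T-\bSi)$, regarded as a vector in the space $\Sz$ of dimension $d=m(m-1)/2$. Then $\zeta(\bB)=\langle\xi,\bB\rangle$ for $\bB\in\Sz$.

\medskip\noindent\emph{Step 1: moments.} We claim that
\begin{equation}\label{moments}
\|\zeta_j\|_{L^8}\le C,\qquad\|\zeta(\bB)\|_{L^8}\le C\|\bB\|_F\quad\text{for }\bB\in\Sz .
\end{equation}
The first bound holds because $Y$ is sub-Gaussian. Since $\Cov(Z')$ is diagonal,
\[
\zeta(\bB)=Z'^\T\bB Z'+2Z'^\T\bB N+(N^\T\bB N-\EE N^\T\bB N).
\]
The first term is the sum over $k$ of $2Z'_k\sum_{j<k}B_{jk}Z'_j$, and these are martingale differences by mean independence. By Cauchy--Schwarz, the $k$th has $L^8$ norm at most $C|b_k|$. Burkholder's and Minkowski's inequalities then bound the squared $L^8$ norm of the sum by $C\sum_k|b_k|^2$. Given $N$, the second term is sub-Gaussian with parameter $2\gamma|\bB N|$, and $|\bB N|$ has $L^8$ norm at most $C\|\bB\|_F$. The third term is a centered Gaussian quadratic form, with $L^8$ norm at most $C\|\bB\|_F$. This proves \eqref{moments}.

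\medskip\noindent\emph{Step 2: terms controlled by their variance.} Consider the three $m\times m$ matrices with entries
\[
(\PP_n-\EE)Y_jY_k,\qquad(\PP_n-\EE)Y_j^3Y_k,\qquad(\PP_n-\EE)\zeta_j\zeta_k .
\]
Every entry has variance at most $C/n$. By Markov's inequality, each matrix has Frobenius norm at most $C\tau$ with probability at least $1-\delta/20$. The first matrix is $\wh\bSi-\bSi$. The $(j,k)$ entry of $\mb T_{K_{\bY}-K}$ is
\[
(\PP_n-\EE)Y_j^3Y_k-3(\wh\Sigma_{jj}\wh\Sigma_{jk}-\Sigma_{jj}\Sigma_{jk}).
\]
Since $\bSi$ and $\wh\bSi$ have bounded operator norms, $\|\mb T_{K_{\bY}-K}\|_F\le C\tau$. Moreover,
\begin{align*}
(K_{\bY}-K)[\bA,\bA']={}&(\PP_n-\EE)\,\zeta(\bA)\zeta(\bA')-\langle\bA,\wh\bSi-\bSi\rangle\langle\bA',\wh\bSi-\bSi\rangle\\
&-2\bigl\{\tr(\bA\wh\bSi\bA'\wh\bSi)-\tr(\bA\bSi\bA'\bSi)\bigr\}.
\end{align*}
The last two terms are at most $C\tau\|\bA\|_F\|\bA'\|_F$ in absolute value. It remains to bound the first term in the three cases of \eqref{blocks}. The first case is covered by the third matrix above.

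\medskip\noindent\emph{Step 3: one diagonal argument.} Fix $j$ and let $v=\zeta_j\xi-\EE\zeta_j\xi$. By \eqref{moments}, $\EE\langle v,\bB\rangle^4\le C$ for unit $\bB\in\Sz$. So $\|\Cov(v)\|_\op\le C$ and $\EE|v|^4\le Cd^2$. In
\[
|\PP_nv|^2=\frac1{n^2}\sum_t|v_t|^2+\frac1{n^2}\sum_{s\ne t}\langle v_s,v_t\rangle
\]
the two sums are uncorrelated. The mean is at most $Cd/n\le C\tau^2$. Since $d\le n$, the variance is at most
\[
n^{-3}\EE|v|^4+2n^{-2}\|\Cov(v)\|_F^2\le Cd/n^2\le C\tau^4\delta^2/m^2 .
\]
Chebyshev's inequality and a union bound give $\max_j|(\PP_n-\EE)\zeta_j\xi|\le C\tau$ with probability at least $1-\delta/20$.

\medskip\noindent\emph{Step 4: two off-diagonal arguments.} We must bound $\|(\PP_n-\EE)\xi\xi^\T\|_\op$. The covariance of $\xi$ may be singular, so we first add Gaussian noise. Pad $\xi$ with zeros to dimension $d'=d+\lceil20/\delta\rceil$. Then $d'/n\le C\tau^2\le1/2$. Let $a^2=1+\|\Cov(\xi)\|_\op\le C$, and let $h$ be an independent centered Gaussian vector with covariance $a^2\bI_{d'}-\Cov(\xi)$. By \eqref{moments}, both vectors $(\xi\pm h)/a$ satisfy the hypotheses of Fact \ref{fact:tikh}.

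Note that $1/\delta\le n$. The tail bound for the norm of a sub-Gaussian vector gives
\[
\max_t|\xi_t|^2\le2\max_t|Y_t|^4+2\|\bSi\|_F^2\le C(m+\log n)^2,\qquad\max_t|h_t|^2\le C(d'+\log n),
\]
each with probability at least $1-\delta/20$. Both bounds are at most $Cn\tau$, because $\log^2n\le C\sqrt n$. By Fact \ref{fact:tikh}, the sample second moment matrices of $\xi+h$ and $\xi-h$ are within $C\tau$ of their means in operator norm, each with probability at least $1-\delta/20$. The standard Gaussian bound \cite{vershynin} gives the same for $h$. The identity
\[
\xi\xi^\T=\tfrac12(\xi+h)(\xi+h)^\T+\tfrac12(\xi-h)(\xi-h)^\T-hh^\T
\]
completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: exactness under the factor model}\label{app:main}

Throughout, $\eta_n\le c$ for a small constant $c$. In particular $n\ge3r$, and $\nu\le2$ in case (a). We write $\bX=\bLa\mb Z+\mb E$. The first lemma is a standard perturbation bound.

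\begin{lemma}\label{lem:pca}
With probability at least $1-\delta/2$, the matrix $\mb D-\wh\theta\,\bI_r$ is positive definite and there is $\bO\in\OO_r$ such that
\[
\|\wt\bLa\bO-\bLa\|_\op\le C\eta_n/\sqrt r,\qquad\|\bO^\T\bU-\bLa^+\bX\|_F\le C\eta_n\sqrt{n\nu}.
\]
\end{lemma}
\begin{proof}
Let $\mb S=\bX\bX^\T/n$ and $u=\log(12/\delta)$. Apply the usual sub-Gaussian bounds \cite{vershynin} to $\mb Z\mb Z^\T$, to $\mb E\mb E^\T$, and conditionally on $\mb Z$ to $\mb Z\mb E^\T$. With probability at least $1-\delta/2$,
\[
\|\mb S-\bLa\bLa^\T-\epsilon^2\bSi_E\|_\op\le C\Bigl\{\sqrt{\frac{r+u}n}+(\epsilon+\epsilon^2)\sqrt{\frac{p+u}n}+\epsilon^2\,\frac{p+u}n\Bigr\}\le\frac{C\rho_n}{\sqrt{r\delta}} .
\]
In particular $\|\mb S\|_\op\le C\nu$. In case (b), Weyl's inequality bounds $|\wh\theta-\epsilon^2|$ by the last display. So in both cases $\|\mb S-\wh\theta\,\bI_p-\bLa\bLa^\T\|_\op\le\Delta:=C\eta_n/\sqrt r$. The first $r$ eigenvalues of $\mb S-\wh\theta\,\bI_p$ are then at least $c_\Lambda^2/2$, and the others are at most $\Delta$ in absolute value. Hence $\|\wt\bLa\wt\bLa^\T-\bLa\bLa^\T\|_\op\le2\Delta$.

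Let $\mb R=(\bLa^+\wt\bLa)^\T$. Multiplying the last difference by $\bLa^+$ on both sides, and then on one side, gives
\[
\|\mb R^\T\mb R-\bI_r\|_\op\le C\Delta,\qquad\|\wt\bLa\mb R-\bLa\|_\op\le C\Delta .
\]
The orthogonal polar factor $\bO$ of $\mb R$ is within $C\Delta$ of $\mb R$, which proves the first bound. The singular values of $\wt\bLa\bO$ and $\bLa$ are bounded above and below, so their pseudo-inverses also differ by at most $C\Delta$. The second bound follows because $\bO^\T\bU-\bLa^+\bX=\{(\wt\bLa\bO)^+-\bLa^+\}\bX$ has $r$ rows and $\|\bX\|_\op\le C\sqrt{n\nu}$.
\end{proof}

Lemma \ref{lem:pca} controls second moments only. Fourth moments are harder, because $\bU$ contains $p$-dimensional noise multiplied by a matrix that depends on that same noise. The next lemma uses rotation invariance across the $n$ observations to replace this noise, exactly, by $r$ Gaussian coordinates.

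\begin{lemma}\label{lem:rep}
On an extension of the probability space there is a matrix $\bY\in\R^{m\times n}$, with $m\le3r$, that has the following properties.
\begin{enumerate}
\item[(1)] Its first $r$ rows are $\bLa^+\bX$, and its row space contains the rows of $\mb V^\T\bX$.
\item[(2)] Its columns are i.i.d.\ with the law of $Y=(Z^\T,0)^\T+N$, where $N$ is centered Gaussian and independent of $Z$, and $c\nu\bI_m\preceq\Cov(Y)\preceq C\nu\bI_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct a matrix $\bY_0$, with at most $2r$ rows, such that
\begin{equation}\label{split}
\bX=\mb C\bY_0+\mb E' ,
\end{equation}
where $\mb C$ is deterministic and $\mb E'$ is independent of $\bY_0$, with i.i.d.\ centered Gaussian columns.

In case (b), take $\bY_0=\bLa^+\bX$, $\mb C=\bLa$ and $\mb E'=(\bI_p-\bLa\bLa^+)\mb E$. The columns of $\bY_0$ have covariance $\bI_r+\epsilon^2(\bLa^\T\bLa)^{-1}$, whose eigenvalues are of order $\nu$.

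In case (a), write $\mb E=\epsilon\bSi_E^{1/2}\bW$ with $\bW$ standard Gaussian. Let $\mb L\in\R^{p\times r}$ have orthonormal columns whose span contains the rows of $\bLa^+\bSi_E^{1/2}$, and put $\bW_1=\mb L^\T\bW$. Then $\bLa^+\bX=\mb Z+\bA\bW_1$, where $\bA=\epsilon\bLa^+\bSi_E^{1/2}\mb L$ has norm at most $1/c_\Lambda$. Let $\bY_0$ stack $\bLa^+\bX$ on $\bW_1$. Then \eqref{split} holds with $\mb E'=\epsilon\bSi_E^{1/2}(\bI_p-\mb L\mb L^\T)\bW$. The map from $(\mb Z,\bW_1)$ to $\bY_0$ and its inverse both have bounded norm. So the column covariance again has eigenvalues of order $\nu$.

Let $\mathcal H\subset\R^n$ be the orthogonal complement of the row space of $\bY_0$. Its dimension is at least $r$. Project the rows of $\mb V^\T\bX$ onto $\mathcal H$, and let $\mathcal R$ be their span, completed to dimension $r$ by uniformly random directions in $\mathcal H$ if necessary. Condition on $\bY_0$, and let $\mb\Omega\in\OO_n$ fix $\mathcal H^\perp$ pointwise. By \eqref{split}, $\bX\mb\Omega$ has the same law as $\bX$. The matrix $\mb V$ is a function of $\bX\bX^\T$, which $\mb\Omega$ leaves unchanged. The conditional law of $\mathcal R$ is therefore invariant under all such $\mb\Omega$, so it is uniform on the $r$-dimensional subspaces of $\mathcal H$.

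Projecting the rows of an independent standard Gaussian $r\times n$ matrix onto $\mathcal H$ gives a span with the same conditional law. By the transfer theorem \cite[Theorem 6.10]{kallenberg}, there is a standard Gaussian $r\times n$ matrix $\bW_2$, independent of $\bY_0$, whose projected rows span $\mathcal R$ almost surely. Stacking $\bY_0$ on $\sqrt\nu\,\bW_2$ gives $\bY$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\bY$ from Lemma \ref{lem:rep}, and let $\bJ_0=(\bI_r,\mb0)^\T\in\R^{m\times r}$. Adding an independent Gaussian vector does not change fourth cumulants. So the fourth cumulant of $Y$ is $K(y)=K_Z(\bJ_0^\T y)$. This form is even, its entries are bounded in terms of $\gamma$ alone, and $K^{\bJ_0}=K_Z$.

Apply Lemma \ref{lem:conc} to $Y/\sqrt\nu$, with a larger constant in place of $\gamma$. Since $\nu^2m/\sqrt{n\delta}\le3\eta_n$, with probability at least $1-\delta/2$,
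\begin{equation}\label{event}
\tn{K_{\bY}-K}\le C\eta_n,\qquad\bY\bY^\T\succeq c\,n\nu\,\bI_m .
\end{equation}
We work on this event and that of Lemma \ref{lem:pca}.

By Lemma \ref{lem:rep}(1), $\bO^\T\bU=\bJ^\T\bY$ for some random $\bJ\in\R^{m\times r}$, and $\bLa^+\bX=\bJ_0^\T\bY$. By \eqref{event} and Lemma \ref{lem:pca},
\[
c\,n\nu\,\|\bJ-\bJ_0\|_F^2\le\|(\bJ-\bJ_0)^\T\bY\|_F^2\le C\eta_n^2\,n\nu .
\]
Define $\wh f=K_{\bU}^{\bO}$. From \eqref{cumulant}, $\wh f=K_{\bO^\T\bU}=K_{\bY}^{\bJ}$. Lemma \ref{lem:basis} is deterministic, so it applies even though $\bJ$ depends on the data. It gives
\[
\tn{\wh f-K_Z}\le C\eta_n .
\]

Let $\wh\bQ$ be any global maximizer of $V_{K_{\bU}}$. Then $\bO^\T\wh\bQ$ maximizes $V_{\wh f}$, and Theorem \ref{thm:stable} yields
\[
\dist(\wh\bQ,\bO)\le C\eta_n,\qquad\lambda(K_{\bU},\wh\bQ)=\lambda(\wh f,\bO^\T\wh\bQ)\ge\kappa/4 .
\]
A global maximizer is stationary, so Theorem \ref{thm:cert} gives (i) and (ii). For (iii), choose $\bP$ with $\|\wh\bQ-\bO\bP\|_F\le C\eta_n$. Then
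\[
\|\wh\bLa-\bLa\bP\|_F\le\sqrt r\,\bigl|\|\wt\bLa\|_\op-1\bigr|+\|\wt\bLa\|_\op\|\wh\bQ-\bO\bP\|_F+\sqrt r\,\|\wt\bLa\bO-\bLa\|_\op .
\]
Each term is at most $C\eta_n$, by Lemma \ref{lem:pca} and $\|\bLa\|_\op=1$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{thm:lower}: the minimax lower bound}\label{app:lower}

All constants here are absolute. Let each factor have the law of $(\xi+h)/\sqrt2$, where $h$ is standard normal and, independently, $\xi$ equals each of $\pm2$ with probability $1/8$ and $0$ otherwise. This law is sub-Gaussian, with unit variance and excess kurtosis $1/4$. So $w_{jk}=1/2$.

\medskip\noindent\emph{Step 1: one noisy coordinate.} Let $S_1$ be a factor plus independent $\mathcal N(0,\epsilon^2)$ noise. It has variance $\nu$, and it is the sum of $\xi/\sqrt2$ and a Gaussian variable of variance $s^2=\frac12+\epsilon^2\ge\nu/2$. Let $\phi$ be the derivative of its log density, and let $\mathcal I=\EE\phi(S_1)^2$. We claim that
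\begin{equation}\label{fisher}
0\le\nu\mathcal I-1\le C\nu^{-4}.
\end{equation}
Differentiating the density gives $\phi(y)=\{\psi'(y/s^2)-y\}/s^2$, where
\[
\psi(t)=\log\EE\exp\bigl\{t\xi/\sqrt2-\xi^2/(4s^2)\bigr\}.
\]
The function $\psi$ is even. Its fourth derivative is the fourth cumulant of a law on $[-\sqrt2,\sqrt2]$, so it is bounded. Thus $|\psi'(t)-\psi''(0)t|\le C|t|^3$. Since $\EE[S_1\phi(S_1)]=-1$,
\[
\mathcal I-\frac1\nu=\min_{a\in\R}\EE\{\phi(S_1)-aS_1\}^2\le Cs^{-16}\,\EE S_1^6\le C\nu^{-5}.
\]

\medskip\noindent\emph{Step 2: information for a rotation.} Suppose first that $\epsilon>0$. Let $\bJ_0=(\bI_r,\mb0)^\T\in\R^{p\times r}$, and let $\bLa=\mb R\bJ_0$ with $\mb R\in\OO_p$. Then $X$ has the law of $\mb RS$, where $S$ has independent coordinates. The first $r$ are distributed as $S_1$ and the others are $\mathcal N(0,\epsilon^2)$. Denote their scores, informations and variances by $\phi_j,\mathcal I_j,v_j$.

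Along a smooth path $\mb R_t$, put $\mb\Omega=\dot{\mb R}_t^\T\mb R_t$, which is skew-symmetric. The score for $t$ is $\sum_{j<k}\Omega_{jk}\{\phi_j(S_j)S_k-\phi_k(S_k)S_j\}$. As is well known in ICA \cite{cardoso}, its terms are uncorrelated, so the Fisher information is
\[
\sum_{j<k}\Omega_{jk}^2\,(\mathcal I_jv_k+\mathcal I_kv_j-2).
\]
The last factor equals $2(\nu\mathcal I-1)$ if $j,k\le r$, it equals $(\nu\mathcal I-1)\epsilon^2/\nu+1/(\epsilon^2\nu)$ if $j\le r<k$, and it vanishes otherwise. By \eqref{fisher}, the information is at most $C\iota\|\dot{\mb R}_t\|_F^2$. Here $\iota=1/(\epsilon^2\nu)$ for a general path, and $\iota=\nu^{-4}$ for a path that moves only the first $r$ coordinates. The latter bound also holds for $\epsilon=0$, since the other coordinates then carry no information.

\medskip\noindent\emph{Step 3: Assouad's lemma.} Take either $\mathcal S=\{(j,k):j<k\le r\}$ with $\iota=\nu^{-4}$, or, if $\epsilon>0$ and $p>r$, $\mathcal S=\{(j,k):j\le r<k\}$ with $\iota=1/(\epsilon^2\nu)$. For $\theta\in\{\pm1\}^{\mathcal S}$ define
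\[
\bA_\theta=\alpha\sum_{(j,k)\in\mathcal S}\theta_{jk}(e_je_k^\T-e_ke_j^\T),\qquad\bLa_\theta=e^{\bA_\theta}\bJ_0,\qquad\alpha^2=c\min\Bigl\{\frac1{n\iota},\frac1{|\mathcal S|}\Bigr\}.
\]
For small $c$ we have $\|\bLa_\theta-\bJ_0\|_F\le\|\bA_\theta\|_F\le0.1$. Every signed permutation $\bP\ne\bI_r$ has $\|\bP-\bI_r\|_F\ge2$, so $\dist(\bLa_\theta,\bLa_{\theta'})=\|\bLa_\theta-\bLa_{\theta'}\|_F$. With $d_H$ the Hamming distance, the exponential series gives
\begin{equation}\label{sep}
\dist(\bLa_\theta,\bLa_{\theta'})\ge\bigl\{2^{-1/2}-(e^{0.1}-1)\bigr\}\|\bA_\theta-\bA_{\theta'}\|_F\ge\alpha\sqrt{d_H(\theta,\theta')} .
\end{equation}

If $d_H(\theta,\theta')=1$, the path $\mb R_t=\exp\{(1-t)\bA_\theta+t\bA_{\theta'}\}$ has $\|\dot{\mb R}_t\|_F^2\le8\alpha^2$. The $L^2$ distance between root densities is at most half the integral of the root Fisher information along a path. So the total variation distance between the two laws of $\bX$ is at most $C\sqrt{n\iota\alpha^2}\le1/2$.

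Given an estimator $\wh\bLa$, let $\bar\theta$ minimize $\dist(\wh\bLa,\bLa_\theta)$. By Assouad's lemma, $\EE_\theta\, d_H(\bar\theta,\theta)\ge|\mathcal S|/4$ for some $\theta$. Since $d_H\le|\mathcal S|$, we have $d_H(\bar\theta,\theta)\ge|\mathcal S|/8$ with probability at least $1/8$. On this event, \eqref{sep} and the triangle inequality give
\[
\dist(\wh\bLa,\bLa_\theta)\ge c\min\bigl\{\sqrt{|\mathcal S|/(n\iota)},\,1\bigr\}.
\]
The first choice of $\mathcal S$ gives the first term of $\rho_n$. The second choice gives the second term if $p\ge2r$. If $p<2r$, the second term is at most $\sqrt2$ times the first. Taking the larger bound proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:hard}: worst-case hardness}\label{app:hard}

We reduce from exact cover by sets of size four. This problem is NP-hard, as one sees from three-dimensional matching \cite{gj} by doubling the elements of one class.

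\medskip\noindent\emph{The graph.} The vertices are the ground elements together with a new $4\times3$ array of vertices for each set $\{s_1,\ldots,s_4\}$ of the instance. The \emph{blocks} are the three columns of each array and, for $i\le4$, its $i$th row together with $s_i$. Two vertices are adjacent if they share a block. Each block has four vertices, and distinct blocks share at most one vertex.

Every clique with at least two vertices lies in a block. Indeed, ground elements are not adjacent to one another, so the clique contains an array vertex $u$. The neighbors of $u$ lie in its two blocks, and no edge avoiding $u$ joins these two blocks. In a partition of the vertices into blocks, each array uses either all its columns or all its rows. Such a partition therefore exists if and only if the instance has an exact cover.

\medskip\noindent\emph{The data.} Let $r$ be the number of vertices. One can construct in polynomial time a four-wise independent multiset $\mathcal D\subset\{\pm1\}^r$ of size $N=O(r^2)$ \cite{abi}. It satisfies
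\[
\sum_{u\in\mathcal D}uu^\T=N\bI_r,\qquad\sum_{u\in\mathcal D}(x^\T u)^4=N\Bigl(3|x|^4-2\sum_jx_j^4\Bigr).
\]
As the columns of $\bU$, take $r-1$ copies of $\mathcal D$, then $N$ copies of each of $e_j+e_k$ and $e_j-e_k$ for every edge $\{j,k\}$, and finally $2N(r-\deg j)$ copies of $e_j$ for every vertex $j$. Then $\bU\bU^\T=N(3r-1)\bI_r$. Let $a(x)$ and $\bar a(x)$ be the sums of $x_j^2x_k^2$ over edges and over non-adjacent pairs. The form
\[
\frac1N\sum_t(x^\T U_t)^4=3(r-1)|x|^4+2\sum_jx_j^4+12a(x)
\]
is even, and on the unit sphere it equals $3r-1+8a(x)-4\bar a(x)$.

\medskip\noindent\emph{The value.} The clique number is four, so the Motzkin--Straus theorem \cite{ms} gives $a(x)\le\frac12(1-\frac14)=\frac38$ on the sphere. The form is thus at most $3r+2$ there. Equality forces $\bar a(x)=0$, so that the support of $x$ is a clique. It then holds exactly when $x$ has entries $\pm1/2$ on a block.

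Put $b=Nr(3r+2)$. The criterion reaches $b$ if and only if some orthonormal basis consists of such vectors. Two such vectors whose blocks share exactly one vertex have inner product $\pm1/4$. The blocks used by an orthonormal basis are therefore equal or disjoint. They cover all vertices, so they form a partition. Conversely, placing a normalized $4\times4$ Hadamard matrix on each block of a partition gives such a basis.\qed

\end{document}
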